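# A Short Proof that Sublearning and Robust Learning Are Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of recursive functions is *sublearnable* if one machine learns the subfunctions of all its members. It is *robustly* learnable if its image under each general recursive operator is learnable. Jain, Kinber and Wiehagen proved that these two notions are incomparable. The difficult half of their result is that some class is robustly and consistently learnable although its infinite subfunctions cannot be learned in the limit.

A short proof of this result is given. The separating class is obtained by overwriting the first $e$ values of each total function $\varphi_e$ with those of one fixed limiting recursive function. The proof needs no movable markers, no complexity classes and no enumeration of operators. It also gives a stronger separation: the infinite subfunctions cannot even be learned behaviourally correctly.

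## 1 Introduction

A learner in the sense of Gold [8] reads the graph of a recursive function and must eventually settle on a program for it. There are two natural ways to ask that such learning survive a loss of information. In *robust learning*, which goes back to Bārzdiņš and was developed in [7,10,11,4], the functions are first transformed by a general recursive operator. In *sublearning*, introduced by Jain, Kinber and Wiehagen [9], part of the graph is withheld, and the learner must find a program that is correct on the remaining part.

Neither requirement implies the other. In the notation recalled below,

$$\mathbf{RobustCons}-\mathbf{InfPartSubEx}\neq\emptyset \qquad\text{and}\qquad \mathbf{AllTotSubEx}-\mathbf{RobustEx}\neq\emptyset ,$$

see [9, Theorems 59 and 63]. That paper contains many results and does not single out a main theorem. We take this incomparability as its main theorem, since the first separation is by far its most involved result. The second separation takes only a few lines.

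The only earlier proof of the first separation known to us is the one in [9], which adapts a construction of Case, Jain, Stephan and Wiehagen [4]. Using the halting problem as an oracle, it builds a sequence of prefixes that controls all operators. A movable marker construction, with the same oracle, then provides a sequence of complexity bounds. Diagonal functions are selected from the resulting complexity classes. Finally, a consistent learner has to recover, from the transformed data, the complexity class to which the original function belongs.

We replace this construction by the following one. Given a total function $h$, let

$$f_e(x)=\begin{cases}h(x), & \text{if } x<e;\\ \varphi_e(x), & \text{otherwise,}\end{cases} \qquad\qquad \mathcal S_h=\{f_e\mid \varphi_e \text{ is total}\}. \tag{1}$$

We show that $\mathcal S_h$ is robustly and consistently learnable for *every* limiting recursive $h$. On the other hand, every common subfunction of $h$ and $\varphi_e$ is a subfunction of $f_e$. So it suffices to store in $h$, on disjoint columns, one recursive counterexample for each learner. The two arguments are independent of each other. Together they give the separation with **InfPartSubEx** enlarged to **InfPartSubBc**, see Theorem 10.

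Several ingredients are known. Classes accumulating at the zero function, where an image different from that of the zero function reveals a bound on a program, are used by Jain, Smith and Wiehagen [10] and in [4]; see also Fulk [7]. Learning from such a bound by merging the unrefuted programs is due to Freivalds and Wiehagen [6]; compare [5]. Keeping a learner consistent by waiting for better limiting approximations occurs in [4,9]. The diagonalization within one column is the classical one against behaviourally correct learners, see [2,5]. Other classes of recursive approximations to nonrecursive functions were studied by Blum and Blum [3] and by Stephan and Zeugmann [13], who showed that the class of [3] is not robustly learnable. Our contribution is to let the class accumulate at a *nonrecursive* function and to put the counterexamples inside that function.

Sections 2 and 3 contain the definitions, and Section 4 contains the whole proof of the incomparability. Section 5 is an independent supplement, which derives the consistency and characterization theorems of [9] by one short argument.

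## 2 Notation and Preliminaries

We follow [12] for basic recursion theory. $N$ is the set of natural numbers, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $N\times N$ to $N$ with projections $\pi_1,\pi_2$. We write $\chi_A$ for the characteristic function of $A$. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions. $\mathcal R$ is the class of total recursive functions, and $\mathcal R_{0,1}$ consists of its $\{0,1\}$-valued members.

Partial functions are identified with their graphs. We write $\eta\sim\eta'$ if $\eta$ and $\eta'$ agree wherever both are defined. A *string* of length $e$ is a function with domain $\{0,\ldots,e-1\}$, and $h[e]$ is the restriction of $h$ to this set. A total function $h$ is *limiting recursive* if there are uniformly recursive total functions $h_0,h_1,\ldots$ such that, for each $x$, $h_s(x)=h(x)$ for almost all $s$. Here "almost all" means all but finitely many.

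### 2.1 Function Identification

A *text* for a partial function $\eta$ is an infinite sequence $T$ of pairs and pause symbols $\#$ in which exactly the pairs of $\eta$ occur, in any order. Its first $n$ entries form the *segment* $T[n]$. For a segment $\sigma$, we write $|\sigma|$ for its length and $\mathrm{content}(\sigma)$ for the set of pairs in it. A dot denotes concatenation.

A *machine* is a partial recursive map from segments to programs, and $\mathbf M_0,\mathbf M_1,\ldots$ is an effective list of all machines. $\mathbf M$ *converges* on $T$ to $p$ if $\mathbf M(T[n])=p$ for almost all $n$. It is *consistent* on $\sigma$ if $\mathbf M(\sigma)$ is defined and $\mathrm{content}(\sigma)\subseteq\varphi_{\mathbf M(\sigma)}$.

**Definition 1** [8,1] Let $\mathcal C\subseteq\mathcal R$.

(a) $\mathcal C\in\mathbf{Ex}$ iff some machine converges, on every text for every $f\in\mathcal C$, to a program for $f$.

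(b) $\mathcal C\in\mathbf{Cons}$ iff some machine does so and is consistent on all segments of these texts.

## 3 Definitions for Sublearning

For $\mathcal C\subseteq\mathcal R$, let $\mathrm{Sub}(\mathcal C)$ be the set of all partial functions that have an extension in $\mathcal C$.

**Definition 2** [9] Let $\mathcal C\subseteq\mathcal R$.

(a) $\mathcal C\in\mathbf{InfPartSubEx}$ iff some machine converges, on every text for every infinite $\eta\in\mathrm{Sub}(\mathcal C)$, to a program for an extension of $\eta$.

(b) $\mathcal C\in\mathbf{InfPartSubBc}$ iff there is a machine $\mathbf M$ such that, for every text $T$ for every infinite $\eta\in\mathrm{Sub}(\mathcal C)$, $\mathbf M(T[n])$ is a program for an extension of $\eta$ for almost all $n$.

(c) Writing **All** for **Inf** means that finite $\eta$ must be learned as well. Writing **Tot** for **Part** means that the extensions must be total.

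This defines eight types. Clearly, each of them contains **AllTotSubEx** and is contained in **InfPartSubBc**.

## 4 Sublearning Versus Robust Learning

**Definition 3** [12] A *recursive operator* is a map $\Theta$ from partial functions to partial functions such that $\Theta(\eta)=\bigcup\{\Theta(\alpha)\mid \alpha\subseteq\eta,\ \alpha\text{ finite}\}$ for all $\eta$, and such that $\Theta(\alpha)$ can be enumerated uniformly in finite $\alpha$. It is *general recursive* if it maps every total function, recursive or not, to a total function.

We may assume that, for finite $\alpha$, $\Theta(\alpha)$ is a finite table computable from $\alpha$. Indeed, enumerate all triples $(\beta,x,y)$ with $\beta$ finite and $(x,y)\in\Theta(\beta)$. Keep $(x,y)$ in $\Theta(\alpha)$ only if such a triple with $\beta\subseteq\alpha$ appears within $\mathrm{card}(\alpha)$ steps. This does not change $\Theta$ on total functions.

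**Definition 4** [7,10] For $\mathbf I\in\{\mathbf{Ex},\mathbf{Cons}\}$, a class $\mathcal C\subseteq\mathcal R$ belongs to $\mathbf{RobustI}$ iff $\Theta(\mathcal C)\in\mathbf I$ for every general recursive operator $\Theta$.

The separation rests on two propositions. The first provides the robust learner.

**Proposition 5** *If $h$ is limiting recursive, then the class $\mathcal S_h$ defined in (1) belongs to* **RobustCons**.

Proof. Each member of $\mathcal S_h$ is a finite variant of a total recursive function, so $\mathcal S_h\subseteq\mathcal R$. Fix a general recursive operator $\Theta$ and approximations $h_0,h_1,\ldots$ to $h$. For a string $\rho$ of length $e$, let

$$\psi_{\rho,s}=\Theta\bigl(\rho\cup\{(x,\varphi_e(x))\mid e\le x<s \text{ and } \varphi_e(x)\text{ halts within } s \text{ steps}\}\bigr).$$

These finite functions are computable from $\rho$ and $s$, increase with $s$, and contain $\Theta(\rho)$. Put $\psi_\rho=\bigcup_s\psi_{\rho,s}$. Then $\psi_{h[e]}=\Theta(f_e)$.

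For a finite set $P$ of strings, let $Union(P)$ be the following program, whose code is computed from $P$ alone. On input $x$, it finds the least $t$ such that $\psi_{\rho,t}(x)$ is defined for some $\rho\in P$, and returns this value for the shortest such $\rho$, breaking ties lexicographically.

For a finite function $D$, the set of candidates not refuted at time $s$ is

$$P(D,s)=\{h_s[e]\mid e\le s \text{ and } \psi_{h_s[e],s}\sim D\}.$$

> $\mathbf M(\sigma)$
>
> 1. Let $D=\mathrm{content}(\sigma)$. Find the least $s\ge|\sigma|$ such that $D\subseteq\psi_{\rho,s}$ for some $\rho\in P(D,s)$.
> 2. Output $Union(P(D,s))$.

Let $g=\Theta(f_d)$, where $\varphi_d$ is total, and let $T$ be any text for $g$.

**Claim 6** *$\mathbf M$ is consistent on every segment of $T$.*

Proof. Let $D$ be the content of the segment. For all large $s$, we have $h_s[d]=h[d]$ and $D\subseteq\psi_{h[d],s}$. So step 1 terminates. Let $s$ be the number it finds, and let $(x,y)\in D$. On input $x$, the program $Union(P(D,s))$ stops at some $t\le s$ and returns $\psi_{\rho,t}(x)$ for some $\rho\in P(D,s)$. Since $\psi_{\rho,t}\subseteq\psi_{\rho,s}\sim D$, this value is $y$. □

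**Claim 7** *If $g\neq\Theta(h)$, then $\mathbf M$ converges on $T$.*

Proof. Both $g$ and $\Theta(h)$ are total. Hence there are $x$ and $u$ such that $\Theta(h[u])(x)$ is defined and differs from $g(x)$. Choose $n_0\ge u$ so large that

(i) $(x,g(x))$ occurs in $T[n_0]$, and $h_s[u]=h[u]$ for all $s\ge n_0$;

(ii) for each $e<u$ with $\psi_{h[e]}\not\sim g$, already $\psi_{h[e],n_0}\not\sim\mathrm{content}(T[n_0])$.

Let $s\ge n\ge n_0$ and $D=\mathrm{content}(T[n])$. If $e\ge u$, then $\psi_{h_s[e],s}$ contains $\Theta(h[u])$ and so conflicts with $D$ at $x$. If $e<u$, then $h_s[e]=h[e]$, and by (ii) this string lies in $P(D,s)$ exactly when $\psi_{h[e]}\sim g$. Therefore

$$P(D,s)=\{h[e]\mid e<u\text{ and }\psi_{h[e]}\sim g\},$$

which depends on neither $n$ nor $s$. □

By the two claims, if $g\ne\Theta(h)$ then $\mathbf M$ converges to a program that agrees with all of $T$, that is, to a program for $g$. If $\Theta(h)$ is not recursive, this covers all of $\Theta(\mathcal S_h)$. Otherwise, modify $\mathbf M$ to output a fixed program for $\Theta(h)$ whenever $\mathrm{content}(\sigma)\subseteq\Theta(h)$. The modified machine remains consistent and learns $\Theta(h)$. On a text for any other $g$, only finitely many outputs change. Thus $\Theta(\mathcal S_h)\in\mathbf{Cons}$. ∎

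The second proposition provides the function $h$.

**Proposition 8** *There is a $\{0,1\}$-valued limiting recursive function $h$ such that, for every $i$, the restriction $\xi_i$ of $h$ to $\{\langle i,x\rangle\mid x\in N\}$ has the following properties.*

(a) *$\xi_i$ has an extension in $\mathcal R_{0,1}$.*

(b) *There is a text $T$ for $\xi_i$ such that, for infinitely many $n$, $\mathbf M_i(T[n])$ is not a program for an extension of $\xi_i$.*

Proof. Uniformly in $i$, enumerate a set $A_i$ by repeating the following stage.

> Let $B$ be the set enumerated so far. For each $x$, let $\sigma_x$ be the segment listing $(\langle i,y\rangle,\chi_B(y))$ for $y=0,\ldots,x-1$. Search, by dovetailing, for an $x$ larger than all members of $B$ such that $\mathbf M_i(\sigma_x)$ is defined and $\varphi_{\mathbf M_i(\sigma_x)}(\langle i,x\rangle)=0$. When such an $x$ is found, enumerate it and begin the next stage.

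Let $h(\langle i,x\rangle)=\chi_{A_i}(x)$. As the characteristic function of a recursively enumerable set, $h$ is limiting recursive. Each $A_i$ is either finite, or infinite and enumerated in increasing order. In both cases it is recursive, which gives (a).

For (b), let $T$ list the pairs $(\langle i,x\rangle,\chi_{A_i}(x))$ for $x=0,1,\ldots$. If $x\in A_i$, then $T[x]$ is the segment $\sigma_x$ of the stage that enumerated $x$. So the program $\mathbf M_i(T[x])$ returns $0$ on $\langle i,x\rangle$, where $\xi_i$ has value $1$. This proves (b) if $A_i$ is infinite.

If $A_i$ is finite, then the search with $B=A_i$ never succeeds. So, for all large $x$, $\mathbf M_i(T[x])$ is not a program returning $0$ on $\langle i,x\rangle$, although $\xi_i$ has value $0$ there. ∎

Since $\mathbf{InfPartSubEx}\subseteq\mathbf{InfPartSubBc}$, the next theorem contains [9, Theorem 59].

**Theorem 10** $\mathbf{RobustCons}-\mathbf{InfPartSubBc}\neq\emptyset$. *Moreover, a class of $\{0,1\}$-valued functions witnesses this.*

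Proof. Take $h$ from Proposition 8, and let $\mathcal S=\mathcal S_h\cap\mathcal R_{0,1}$. By Proposition 5, $\mathcal S_h$ belongs to **RobustCons**, and hence so does its subclass $\mathcal S$.

Given $i$, choose $\varphi_e\in\mathcal R_{0,1}$ extending $\xi_i$. Both $h$ and $\varphi_e$ extend $\xi_i$, so $\xi_i\subseteq f_e\in\mathcal S$. Thus $\xi_i$ is an infinite member of $\mathrm{Sub}(\mathcal S)$, and $\mathbf M_i$ fails on it by Proposition 8(b). ∎

For completeness, we include the opposite separation with the argument of [9, Theorem 63].

**Theorem 11** [9] $\mathbf{AllTotSubEx}-\mathbf{RobustEx}\neq\emptyset$.

Proof. Let $\mathcal C$ consist of those $f\in\mathcal R$ for which every $\pi_1(f(x))$ is a program for $f$. A machine that conjectures the zero function until it sees a first pair $(x,y)$, and outputs $\pi_1(y)$ from then on, shows that $\mathcal C\in\mathbf{AllTotSubEx}$.

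The operator $\Theta(f)=\pi_2\circ f$ is general recursive. For any $g\in\mathcal R$, Kleene's recursion theorem gives an $e$ with $\varphi_e(x)=\langle e,g(x)\rangle$ for all $x$. Then $\varphi_e\in\mathcal C$ and $\Theta(\varphi_e)=g$. Hence $\Theta(\mathcal C)=\mathcal R$, and $\mathcal R\notin\mathbf{Ex}$ by Gold's theorem [8]. ∎

**Corollary 12** *Each of* **RobustCons** *and* **RobustEx** *is incomparable with each of the eight types of Definition 2.*

Proof. Combine Theorems 10 and 11 with $\mathbf{RobustCons}\subseteq\mathbf{RobustEx}$ and the inclusions noted after Definition 2. ∎

## 5 Characterizations for Sublearning

The other results emphasized in [9] say that learning all subfunctions can be done consistently, and characterize such learning by numberings (Theorems 28, 48 and 50 there). We prove them together. The tools, namely locking sequences and identification by enumeration, are those of [9], and the saving is more modest than in Section 4. We build the numberings directly from an arbitrary learner, so that consistency needs no separate proof.

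The types **AllPartSubCons** and **AllTotSubCons** are defined like their **Ex** counterparts, except that the machine must also be consistent on all segments with content in $\mathrm{Sub}(\mathcal C)$.

**Definition 13** [9] Consider uniformly partial recursive functions $\eta_i$ and a recursive sequence of finite tables $\alpha_i\subseteq\eta_i$ such that

$$\text{for every } \psi\in\mathrm{Sub}(\mathcal C)\text{ there is an } i \text{ with } \alpha_i\subseteq\psi\subseteq\eta_i. \tag{2}$$

(a) $\mathcal C$ is *weakly measurable* iff these can be chosen so that a single algorithm decides "$\eta_i(x)=y$" for all $i,x,y$ with $\alpha_i\cup\{(x,y)\}\in\mathrm{Sub}(\mathcal C)$.

(b) $\mathcal C$ is *weakly enumerable* iff these can be chosen so that $\eta_i$ is total whenever $\alpha_i\in\mathrm{Sub}(\mathcal C)$.

**Theorem 14** [9] *Let $\mathcal C\subseteq\mathcal R$.*

(a) *$\mathcal C\in\mathbf{AllPartSubEx}$ iff $\mathcal C$ is weakly measurable iff $\mathcal C\in\mathbf{AllPartSubCons}$.*

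(b) *$\mathcal C\in\mathbf{AllTotSubEx}$ iff $\mathcal C$ is weakly enumerable iff $\mathcal C\in\mathbf{AllTotSubCons}$.*

Proof. In both parts, the third condition trivially implies the first.

Assume the second condition. On a segment with content $D\in\mathrm{Sub}(\mathcal C)$, output a standard program for $\eta_i$, where $i$ is least with $\alpha_i\subseteq D\subseteq\eta_i$. Such an $i$ exists by (2). It can be found because, under either part of Definition 13, the inclusion $D\subseteq\eta_i$ is decidable once $\alpha_i\subseteq D$. This machine is consistent. On a text for $\psi\in\mathrm{Sub}(\mathcal C)$, it settles on the least $i$ with $\alpha_i\subseteq\psi\subseteq\eta_i$, and in case (b) this $\eta_i$ is total. So the third condition holds.

Now let $\mathbf M$ witness the first condition. We may take $\mathbf M$ to be total: on $\sigma$, use its output on the longest prefix on which it halts within $|\sigma|$ steps, or $0$ if there is none. Every $\psi\in\mathrm{Sub}(\mathcal C)$ has a *locking sequence* [3]. This is a segment $\sigma$ with content in $\psi$ such that $\mathbf M$ outputs $\mathbf M(\sigma)$ on all extensions of $\sigma$ with content in $\psi$. Indeed, otherwise we could alternate mind changes with the entries of a text for $\psi$, and obtain a text on which $\mathbf M$ diverges. For such a $\sigma$, necessarily $\psi\subseteq\varphi_{\mathbf M(\sigma)}$.

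Use segments as indices. Let $\alpha_\sigma=\mathrm{content}(\sigma)$, and let $\eta_\sigma$ agree with $\alpha_\sigma$ on the domain of $\alpha_\sigma$. For $x$ outside this domain, proceed as follows.

(a) Given $y$, search for the least $t$ such that $\varphi_{\mathbf M(\sigma)}(x)$ halts within $t$ steps or $\mathbf M(\sigma\cdot(x,y)\cdot\#^t)\ne\mathbf M(\sigma)$. Put $\eta_\sigma(x)=y$ iff this $t$ exists and $\varphi_{\mathbf M(\sigma)}(x)$ halts within $t$ steps with value $y$. The graph so defined is single-valued and uniformly enumerable. If $\alpha_\sigma\cup\{(x,y)\}\in\mathrm{Sub}(\mathcal C)$, then the search terminates, because $\mathbf M$ succeeds on the text $\sigma\cdot(x,y)\cdot\#^\infty$. So "$\eta_\sigma(x)=y$" is decided as required.

(b) Let $\eta_\sigma(x)$ be the first value found by dovetailing $\varphi_{\mathbf M(\sigma\cdot\#^t)}(x)$ over all $t$. If $\alpha_\sigma\in\mathrm{Sub}(\mathcal C)$, then one of these programs is total, and hence so is $\eta_\sigma$.

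In both cases, a locking sequence $\sigma$ for $\psi$ satisfies $\alpha_\sigma\subseteq\psi\subseteq\eta_\sigma$. This gives (2), and so the second condition holds. ∎
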